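# The computational complexity of multiscale segmentation on tree structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `treeSeg` estimator of Behr, Ansari, Munk, and Holmes segments $n$ observations at the leaves of a tree. It selects the smallest number $\hat k$ of active nodes that a multiscale test accepts, and then maximizes the likelihood. The published worst-case run time is $O(n^{\hat k+2})$. We determine how far this exponent can be lowered. For binary responses, $O(n^4)$ arithmetic operations suffice for every $\hat k$. For Gaussian responses, the exact estimator can be computed in time $n^{O(\log(2+\hat k/\log n))}$, up to a factor polynomial in the length of the input numbers. Under the exponential time hypothesis, this exponent is optimal up to a constant factor for every regularly growing bound on $\hat k$ of larger order than $\log n$. Polynomial time therefore ends at logarithmically many active nodes. The lower bound concerns exact maximization on worst-case data of high precision. Both $\hat k$ and a nearly optimal fit can always be found in polynomial time.

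---

Behr et al. (1) compute `treeSeg` with a dynamic program whose worst-case run time is $O(n^{\hat k+2})$; see Section 1A of their supplement. For a sequence without a tree, the corresponding multiscale estimator takes quadratic time (2). Penalized least squares segmentation of a tree, without the multiscale constraint, is also polynomial (3). One might therefore expect that the dependence of the exponent on $\hat k$ can be removed. We show that the answer depends on the type of response.

- First, it can be removed for binary responses, see Theorem 1.
- Second, for Gaussian responses the exponent can be lowered to order $\log(2+\hat k/\log n)$, see Theorem 2.
- Third, under the exponential time hypothesis this order cannot be improved, see Theorem 3. This is our main result.

## 1. Results

**A. Model and estimator.** Let $T$ be a rooted binary tree with leaves $1,\dots,n$, numbered from left to right. The leaves below a node $u$ form its *clade*, an integer interval $\mathrm{Off}(u)=(u^-,u^+]$.

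Given a set $A$ of non-root nodes, called *active*, assign each leaf to its nearest ancestor in $A\cup\{\text{root}\}$, where a node counts as its own ancestor. This partitions the leaves into *regions*. A *fit* consists of $A$ and one mean value per region.

Fix $q\ge0$. An interval $I$ *accepts* a value $c$ if
$$\sqrt{2T_I(c)}\le q+\sqrt{2\ln(en/|I|)},$$
where $T_I(c)$ is the log-likelihood ratio statistic on $I$. The accepted values form a closed interval $K(I)$. For Gaussian responses of variance one, the condition reads
$$\Big|\sum_{i\in I}(Y_i-c)\Big|\le\tau(|I|),\qquad \tau(x)=\sqrt x\,\Big(q+\sqrt{2\ln(en/x)}\Big).\tag*{[1]}$$

A fit is *feasible* if every interval contained in a region accepts the value of that region. Let $\hat k$ be the least $|A|$ among feasible fits. A *`treeSeg` estimate* is a feasible fit with $\hat k$ active nodes and least *loss*. The loss is the negative log-likelihood or, in the Gaussian case, the residual sum of squares.

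One may instead test all intervals on which the fitted signal is constant, which makes a difference only when adjacent regions have equal values. One may also allow only inner nodes to be active. The lower bound holds under these conventions too.

**B. Upper bounds.** We take the endpoints of the intervals $K(I)$ as given. In Theorem 1, evaluating a logarithm counts as an arithmetic operation.

*Theorem 1.* For Bernoulli responses, a `treeSeg` estimate can be computed with $O(n^4)$ arithmetic operations. For Gaussian responses, one can compute

1. the number $\hat k$ with $O(n^4)$ operations;
2. a feasible fit with $\hat k$ active nodes and loss within $\eta$ of the optimum, with a number of operations polynomial in $n$, $q$ and $1/\eta$;
3. a `treeSeg` estimate with $O(4^bn^4)$ operations, if all $Y_i$ are multiples of $2^{-b}$ in $[-2^b,2^b]$.

Write $\log$ for the binary logarithm, and define
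$$\psi(n,k)=\log\Big(2+\frac{k}{\log n}\Big).$$

*Theorem 2.* Suppose that the Gaussian observations and the nonnegative thresholds $\tau(1),\dots,\tau(n)$ are given as rational numbers with at most $b$ bits. Then a `treeSeg` estimate can be computed exactly in time $n^{O(\psi(n,\hat k))}\,b^{O(1)}$.

In particular, the time is at most $2^{O(\hat k)}(nb)^{O(1)}$, and it is polynomial when $\hat k=O(\log n)$.

**C. Lower bound.** The exponential time hypothesis (ETH) states that, for some $\sigma>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{\sigma N})$ (4). Call $\kappa:\mathbb N\to\mathbb N$ *regular* if it is computable in time $n^{O(1)}$ and satisfies $\kappa(n)\le n$ and $\kappa(2n)\le2\kappa(n)$ for large $n$.

*Theorem 3.* Assume ETH. There is a constant $\delta>0$ such that the following holds for every rational $q\ge0$ and every regular $\kappa$ with $\kappa(n)/\log n\to\infty$. No deterministic algorithm computes the active nodes of a Gaussian `treeSeg` estimate in time
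$$O\big(n^{\delta\,\psi(n,\kappa(n))}\big)$$
on all instances with $\hat k\le\kappa(n)$.

This holds even for observations with $O(\psi(n,\kappa(n))\log n)$ binary digits. It holds for the thresholds in Eq. 1 and for rational approximations to them with error at most $n^{-5}$.

For example, under ETH the complexity is $n^{\Theta(\log\log n)}$ when $\hat k\le\log^2n$, and $n^{\Theta(\log n)}$ when $\hat k$ is unrestricted. By part 3 of Theorem 1, the order of the number of digits in Theorem 3 cannot be lowered. By parts 1 and 2, the difficulty lies in choosing among fits of nearly equal likelihood. The theorem makes no claim about typical data.

**D. Relation to earlier work.** We know of no earlier lower bound for computing `treeSeg`, nor of an improvement on the upper bound in (1). The proofs use several ideas from other settings.

Representing a segmentation cost as a function of the segment value is the basis of functional pruning (5). The halving step in Theorem 2 is Gusfield's argument for parametric shortest paths (6), whose bound was applied to nonlinear path objectives in (7). On its own, halving gives only $n^{O(\log \hat k)}$. The improvement in Lemma 1 adapts the merging scheme of Guillemot and Marx (8) and ideas from work on twin-width (9, 10).

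The threefold recursion in Lemma 2 is modeled on the parametric path constructions of Carstensen (11) and Mulmuley and Shah (12), see also (13). It restores a register by cancellation, as in (14). Lemma 3 is related to layouts of subdivided graphs (15), with an additional requirement on squared edge lengths. Lemma 4 shows that the multiscale test on a single tree can simulate the resulting graphs.

## 2. Methods

For the upper bounds we need two additional notions. An interval is *$c$-acceptable* if all its nonempty subintervals accept $c$. In particular, the empty interval is $c$-acceptable. For a node $u$, let $k(u)$ and $R(u)$ be the optimal number of active nodes and the optimal loss for the subtree rooted at $u$, with the sets $K(I)$ unchanged. Restricting a fit to the subtree shows that $k(u)\le\hat k$.

We use the Bellman equation of (1). An optimal fit below $v$ is given by a value $c$ for the region of $v$ and by its highest active nodes $u_1,\dots,u_j$. These have disjoint clades, and each of their subtrees is fitted optimally. The *gaps*, that is, the maximal intervals of $\mathrm{Off}(v)$ outside these clades, must be $c$-acceptable. Node $u_t$ contributes the *weight* $1+k(u_t)$ to the count and $R(u_t)$ to the loss.

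**A. Proof of Theorem 1.** We first restrict all values to a finite set $\mathcal C$, and show that the best restricted fit can be found with $O(n^2|\mathcal C|)$ operations.

The values $c$ for which $(i,j]$ is $c$-acceptable form the intersection of $K((i,j])$ with the corresponding sets for $(i+1,j]$ and $(i,j-1]$. All these sets are thus found in $O(n^2)$ operations. For fixed $c$, let $i_c(j)$ be the least $i$ such that $(i,j]$ is $c$-acceptable. It is nondecreasing in $j$, so all its values take $O(n)$ operations.

Process the nodes from the leaves upward, and order pairs (count, loss) lexicographically. For a node $v$ and $c\in\mathcal C$, put $f(v^-)=(0,0)$ and
$$e(j)=\min_{\max(v^-,\,i_c(j))\le i\le j}\big\{f(i)+(0,\mathrm{loss}_c(i,j])\big\},$$
$$f(j)=\min_{u:\,u^+=j}\big\{e(u^-)+(1+k(u),R(u))\big\},$$
where $u$ ranges over proper descendants of $v$. The optimum at $v$ is the minimum of $e(v^+)$ over $c$.

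The loss of a gap is a difference of prefix sums. (Leaves of infinite loss lie in no acceptable gap and are omitted from these sums.) Hence $e$ is a sliding window minimum, and each pair $(v,c)$ takes $O(n)$ operations.

The values allowed for a region form an intersection of sets $K(I)$. Its loss is convex and is least at its sample mean. The optimal value is therefore this mean or an endpoint of some $K(I)$. Include all $O(n^2)$ endpoints in $\mathcal C$. This already gives $\hat k$.

There are $O(n^2)$ possible means for Bernoulli data, and $O(4^bn^2)$ in part 3. Including them gives the exact estimate. For part 2, include the multiples of $\sqrt{\eta/n}$ that lie within $\tau(1)$ of some observation. An allowed mean is then within $\sqrt{\eta/n}$ of an allowed candidate, so the total loss increases by at most $\eta$. □

**B. Proof of Theorem 2.** The numbers $k(u)$ are obtained as in Section A. The endpoints of the sets $K(I)$ divide the real line into $O(n^2)$ *cells*, which are points and open intervals. All $c$ in a cell have the same acceptable intervals, and these remain acceptable on its closure.

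Fix a cell and a node $v$, and suppose that $R(u)$ is known for all proper descendants $u$ of $v$. Put
$$\varphi_u(c)=R(u)-\sum_{i\in\mathrm{Off}(u)}(Y_i-c)^2.$$
Write $u\to u'$ if $u^+\le u'^-$ and $(u^+,u'^-]$ is acceptable.

We store a function on $\mathbb R$ as a list of polynomials of degree at most two, of which it is the minimum. Each polynomial carries the selection of nodes that produced it. The length of the list is its *size*, and the empty list represents $+\infty$.

The minimum of $s$ such polynomials has at most $2s-1$ pieces (16). Taking unions of lists and overlaying pieces gives two rules:

- a minimum of functions has size at most the sum of their sizes;
- a sum of functions has size at most twice the sum of their sizes.

Both operations take polynomial time in the sizes and bit lengths, since breakpoints are roots of rational quadratics.

*Lemma 1.* For any sets $U_1,\dots,U_j$ of proper descendants of $v$, the function
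$$\min\Big\{\sum_{t=1}^j\varphi_{u_t}(c):\ u_t\in U_t,\ u_1\to\dots\to u_j\Big\}$$
has a list of size $2^{O(j)}n^{O(1)}$, which can be computed in time $2^{O(j)}(nb)^{O(1)}$.

*Proof.* Write $T$ as a word of parentheses, so that each node has an *opening* and a *closing* token. Let $y(u)$ be the largest $y$ such that $(u^+,y]$ is acceptable. Insert a *third* token for $u$ directly after the last opening token of a node $u'$ with $u'^-\le y(u)$. Break ties by the order of the closing tokens.

Then $u\to u'$ holds exactly when the opening token of $u'$ comes after the closing token of $u$ and before the third token of $u$. As $y(u)$ is nondecreasing in $u^+$, the third tokens occur in the same order as the closing tokens.

*A hierarchy of partitions.* Join each closing token to the other two tokens of its node. Partition the word into $s$ consecutive blocks, and consider the resulting simple graph on the blocks. The opening–closing edges do not cross, so there are at most $2s$ of them. The closing–third edges form a monotone sequence of pairs, so there are at most $2s$ of those. The degrees therefore sum to at most $8s$.

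Start at level $0$ with single tokens. To form the next level, group consecutive blocks into $\lfloor s/2\rfloor$ pairs, and merge each pair whose degrees sum to at most $32$. All degrees stay at most $32$. Fewer than $s/4$ pairs fail to merge, and none fail if $s\le3$. Thus at least $s/8$ pairs merge, and one block remains after $O(\log n)$ levels.

The *type* of a node at a given level is the triple of blocks containing its tokens. An ordered pair of types is *undecided* if the opening block of the second equals the closing or third block of the first. Otherwise $u\to u'$ holds either for all nodes of these types or for none. A block occurs in a given role in at most $33^2$ types. Hence each type has at most $\Delta=2\cdot33^2$ undecided successors, and at most $\Delta$ undecided predecessors.

*The recursion.* A *pattern* consists of an interval of indices in $\{1,\dots,j\}$ and a type for each index, such that consecutive types are undecided. Its function is the minimum in the lemma, restricted to these indices and types. Each level has at most $2nj^2\Delta^j$ patterns. At level $0$, a pattern has one entry and its function has size at most one. At the last level, the pattern on all $j$ indices gives the required function.

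To compute the function of a pattern at level $i$, refine each of its types to a type at level $i-1$. There are at most eight choices per entry. Discard a refinement if some consecutive pair is decided and incompatible. Otherwise cut it at the decided pairs into *runs*, which are patterns at level $i-1$. The nodes in different runs can be chosen independently. The function is therefore the minimum, over refinements, of the sum of the functions of the runs.

*The size.* Let $Z_i(r)$ be the total size of all patterns at level $i$ with $r$ entries. A run with $r'$ entries determines the coarser types at its own indices. Each additional entry, together with its refinement, can be chosen in at most $8\Delta$ ways. So the run occurs in at most
$$(r-r'+1)(8\Delta)^{r-r'}\le(16\Delta)^{r-r'}$$
refinements of patterns with $r$ entries. It follows that
$$Z_i(r)\le2\sum_{r'\le r}(16\Delta)^{r-r'}Z_{i-1}(r').$$
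Thus $\sum_r(32\Delta)^{-r}Z_i(r)$ grows by a factor of at most four per level, and it starts at no more than $2nj$. With $O(\log n)$ levels, every $Z_i(r)$ is at most $2^{O(j)}n^{O(1)}$. This also bounds the run time. □

For $(x,y]\subset\mathrm{Off}(v)$, let $F_{x,y,p}$ be the minimum of $\sum_t\varphi_{u_t}$ over proper descendants of $v$ with disjoint clades in $(x,y]$, total weight $p$, and acceptable gaps in $(x,y]$. For $p=0$, this is $0$ if $(x,y]$ is acceptable and $+\infty$ otherwise.

For $1\le p\le\log n$, enumerate the $2^{p-1}$ sequences of weights with sum $p$, and apply Lemma 1 to each. The conditions on the first and last gaps are included in $U_1$ and $U_j$. This gives $F_{x,y,p}$ with polynomial size and in polynomial time.

For larger $p$, every selection has a node $u$ with weight at most $p/2$ on either side. Hence
$$F_{x,y,p}=\min\big\{F_{x,u^-,p'}+\varphi_u+F_{u^+,y,p''}\big\},$$
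where $\mathrm{Off}(u)\subset(x,y]$, $p',p''\le p/2$ and $p'+p''+1+k(u)=p$. There are $O(n^2)$ terms, so each halving multiplies the size bound by $O(n^2)$. At most $O(\psi(n,\hat k))$ halvings are needed.

Finally, minimize
$$\sum_{i\in\mathrm{Off}(v)}(Y_i-c)^2+F_{v^-,v^+,k(v)}(c)$$
over the closure of the cell, and then over cells. This gives $R(v)$ and an optimal fit. Each $R(v)$ is the loss of a fit whose values are sample means or endpoints of sets $K(I)$, so all numbers have length $(nb)^{O(1)}$. □

**C. From formulas to paths.** We now turn to the lower bound. A *layered graph* is a directed graph whose vertices lie in successive levels, with edges only from one level to the next. The first level is a single source and the last is a single sink. A *path* always runs from source to sink. For edge weights $a_e,b_e$, we write $a(P),b(P)$ for their sums along $P$.

*Lemma 2.* Given a 3-CNF formula with $N$ variables and an integer $1\le m\le N$, one can construct in time $2^{O(m+N/m)}$ a layered graph with fewer than $2m^33^m$ layers of edges and integer weights of $O(m^2+N)$ bits, such that

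1. $b(P)\ge a(P)^2$ for every path $P$;
2. equality holds for some path if and only if the formula is satisfiable.

*Proof.* Add dummy variables and form $m$ groups of $\lceil N/m\rceil$ variables. Label the assignments of each group by $1,\dots,B$, where $B=2^{\lceil N/m\rceil}$. For $1\le j\le m$, put
$$\Gamma=m^33^m,\qquad K=6\Gamma^2B,\qquad \gamma_j=(\Gamma K)^{m-j},\qquad\eta_j=2\cdot3^j\gamma_j,$$
and let $\gamma_{m+1}=0$.

We define a nondeterministic program with an integer register $r$, initially zero. Its costs are affine in a real parameter $c$. The routine $\Pi_0(\lambda)$ is a single step of cost $-\lambda rc$. For $j\ge1$, the routine $\Pi_j(\lambda)$ does the following.

1. Run $\Pi_{j-1}(\lambda-\eta_j)$.
2. Guess $z\in\{1,\dots,B\}$, pay $\lambda r\gamma_jz+3^j\gamma_j^2z^2$, and then add $z$ to $r$.
3. Run $\Pi_{j-1}(2\eta_j)$.
4. Guess $z'\in\{1,\dots,B\}$, pay $3^j\gamma_j^2z'^2$, and subtract $z'$ from $r$.
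5. Run $\Pi_{j-1}(-\eta_j)$.

We call $z$ and $z'$ *guesses for group $j$*.

The program runs $\Pi_m(0)$ once for each of the $m^3$ ordered triples of groups. During a run it remembers the first guess for each group in the triple. The run may finish only if these guesses satisfy all clauses whose variables lie in those groups. The remembered guesses are then cleared.

There are fewer than $\Gamma$ guesses and fewer than $2\Gamma$ steps, so $|r|\le\Gamma B$. The states (step, register, remembered guesses), with all final states identified, form a layered graph of size $2^{O(m+N/m)}$. For a path $P$, let $Q_P(c)$ be its cost plus $2\Gamma c^2$.

*The cost of one call.* Suppose that, for each $i<j$, all guesses for group $i$ equal $y_i$. Put $x_i=\sum_{l\le i}\gamma_ly_l$ and $w=x_{j-1}-c$. We claim that a call of $\Pi_j(\lambda)$, entered with register $r$, costs
$$\lambda r(w+\gamma_jz)+3^j\big[(w+\gamma_jz)^2+(w+\gamma_jz')^2-2c^2\big].\tag*{[2]}$$
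We also claim that it changes the register by $z-z'$. If $z=z'=y_j$, the call therefore restores the register and costs
$$\lambda r(x_j-c)+2\cdot3^j\big[(x_j-c)^2-c^2\big].\tag*{[3]}$$

Eq. 3 holds for $j=0$. If it holds for $j-1$, the three subcalls are entered with registers $r$, $r+z$ and $r+z-z'$. Together they cost
$$w\big[\lambda r+\eta_j(z+z')\big]+2\cdot3^j(w^2-c^2).$$
Adding the costs of the two guesses gives Eq. 2, and the claims follow by induction.

*Consistent paths.* Call $P$ *consistent* if, for every group, all its guesses agree. A consistent path exists exactly when the formula is satisfiable. For such a path, Eq. 3 gives $Q_P(c)=2\Gamma(x_m-c)^2$, which has minimum zero.

*Inconsistent paths.* Let $j$ be the least group with two different guesses. In every call of $\Pi_i(\lambda)$ we have
$$|\lambda|\le2\sum_{l>i}\eta_l\le6\Gamma\gamma_{i+1},\qquad\text{so that}\qquad|\lambda r|\le K\gamma_{i+1}.$$
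Apply Eq. 2 to all $\Gamma3^{-j}$ calls of $\Pi_j$. Their terms $-2\cdot3^jc^2$ cancel $2\Gamma c^2$.

Two of the numbers $w+\gamma_jz$ and $w+\gamma_jz'$ in these calls differ by at least $\gamma_j$, so their squares sum to at least $\gamma_j^2/2$. For real $t$, we have $\lambda rt+3t^2\ge2t^2-(\lambda r)^2/4$. The steps outside these calls are guesses for groups $i>j$, and each costs at least $-KB\gamma_{j+1}^2$. Hence, for all $c$,
$$Q_P(c)\ge\gamma_j^2-\Gamma\big(K^2/4+KB\big)\gamma_{j+1}^2\ge\gamma_j^2/2>0.$$

Write the cost of an edge as $\beta_e-a_ec$, and put $b_e=8\Gamma\beta_e$. Then $b(P)-a(P)^2=8\Gamma\min_cQ_P(c)$, which proves both assertions. The weights are integers of absolute value $(\Gamma K)^{O(m)}$. □

**D. Drawing the graph on a line.** Edges will be represented by clades, which must be nested or disjoint. We will also need all paths to cover the same number of leaves. The next lemma provides both properties.

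*Lemma 3.* Let $G$ be a layered graph with $E\ge2$ edges in $\Lambda$ layers, in which every vertex lies on a path. In polynomial time one can subdivide its edges, place the vertices at distinct points of $\{1,\dots,H\}$, and partition the new edges into classes $\mathcal E_1,\dots,\mathcal E_L$, with the following properties. We have $H=E^{O(1)}$, $L=O(\Lambda\log E)$ and $L\le H$. The source is at $1$, the sink is at $H$, and every edge $(u,v)$ has positive *length* $v-u$. Moreover,

- a) the intervals $[u,v]$ of the edges in one class are distinct and totally ordered by inclusion;
- b) the class index strictly increases along every path;
- c) all paths have the same sum of squared lengths;
- d) every edge of $G$ contains two new edges of different lengths.

*Proof.* We arrange the vertices in columns, with distinct *ranks* in $\{1,\dots,E\}$ within each column. Each level of $G$ is a column, ranked arbitrarily. Between two levels we insert columns that contain one vertex for each edge of that layer.

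Rank the first inserted column in the order of the tails. The next $r=\lceil\log E\rceil$ columns carry out a binary radix sort by the rank of the head, with one stable pass per column. Then insert $4I$ columns with unchanged ranks, where $I=O(\log E)$ is the least integer with
$$2^I>100E^2(r+2+I)+1.$$
The edges between two consecutive columns split into at most two sets, each of which weakly preserves the order of ranks. The nonempty sets, listed column by column, are the classes. This gives b) and $L=O(\Lambda\log E)$.

Place the vertex of rank $x$ in column $j$ at $o_j+4(-1)^jx$, plus an offset in $\{-1,0,1\}$. All spacings $o_{j+1}-o_j$ will be at least $W=12E$. The columns then occupy disjoint ranges, and ranks run in opposite directions in consecutive columns. Edges that preserve the order of ranks are therefore nested, which gives a).

The $4I$ steps with unchanged ranks form groups of four, indexed by $i=0,\dots,I-1$. Give group $i$ the spacings $W+2^i,\,W,\,W,\,W+2^i$. For an original edge $e$, use the offsets $0,z,0,-z,0$ in the five columns of this group, where $z=z_{e,i}\in\{-1,1\}$. All other spacings are $W$, and all other offsets are zero.

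If $e$ has rank $x$, its four lengths in group $i$ are
$$W+2^i-2y+z,\qquad W+2y-z,\qquad W-2y-z,\qquad W+2^i+2y+z,$$
where $y=\pm4x$. The middle two differ, which gives d). Their squares sum to $16y^2+4\cdot2^iz$, plus a constant that depends only on $W$ and $i$.

The other $r+2$ lengths on $e$ are multiples of four and are at most $20E$. Up to a constant independent of $e$, the squared lengths on $e$ thus sum to
$$Q_e+4\sum_{i<I}2^iz_{e,i},$$
where $Q_e$ is a multiple of $16$ and $0\le Q_e\le400E^2(r+2+I)$.

The sums $\sum_{i<I}\pm2^i$ take every odd value of modulus less than $2^I$. Choose the signs so that this sum equals $1-Q_e/4$. This gives c).

Finally, translate the source to $1$, and let $H$ be the position of the sink. All spacings are $E^{O(1)}$, so $H=E^{O(1)}$. Each step has length at least two and contributes at most two classes, so $L\le H$. □

**E. From paths to trees.**

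*Lemma 4.* Fix a rational $q\ge0$. Let $G$, $H$ and $L$ be as in Lemma 3, and let $G$ carry integer weights $a_e,b_e$. Let $n\ge H^{20}$ be larger than a constant depending on $q$, and put $X=\max(n,\max_e|a_e|,\max_e|b_e|)$.

In time polynomial in $n$ and $\log X$, one can construct a tree with $n$ leaves and observations with $O(\log X)$ binary digits such that $\hat k=L$. From the active nodes of any Gaussian `treeSeg` estimate, one can read off a path of $G$ that minimizes $b(P)-a(P)^2$. This remains true if the thresholds are changed by at most $n^{-5}$.

*Proof.* Implied constants depend only on $q$. Put
$$h=\frac1H,\qquad g=\frac{h^2}2,\qquad\ell=\lfloor\sqrt n\rfloor,\qquad\theta=\frac{\tau(\ell)-1+h/2}{\ell},\qquad\varepsilon=\frac1n,\qquad\rho=n^{-4}.$$
On $[0,n]$, the function $\tau$ is increasing and concave, with $\tau(0)=0$ and $\tau(x)\ge\sqrt{2x}$. Also $H^2\tau(\ell)/\ell=o(h)$, and in particular $0<\theta=o(h)$.

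**The tree and the base data.** We use the following pieces.

- A *mark* is a pair of sibling leaves, each of value $h/2$.
- A *pin* is a pair of sibling leaves of values $\tau(1)-\rho$ and $-\tau(1)+\rho$, in this order.
- A *spacer* is a sequence of $\ell$ separate leaves of value $\theta$.
- An *end leaf* has value $1-h$.

For each class $\mathcal E_t$ we build a forest, called *zone $t$*. It contains marks numbered $1,\dots,H$ from left to right. For an edge $f=(u,v)$ of the class, put $d_f=v-u$ and $s_f=d_f+1$. We build a subtree $C_f$ containing the marks $u,\dots,v$ and $2(s_f^2-s_f)$ leaves of value zero.

To do so, proceed from the innermost edge of the class outward. First join a block of the additional zeros, as one subtree, to the left of the previous subtree. For the innermost edge, start with this block alone. Then join the missing marks one at a time, each on the side that preserves their order. Marks outside the outermost edge remain separate components. A zone has at most $2H^2$ leaves.

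The subtrees $C_f$ and the marks are the *options* of the zone. We regard mark $v$ as a loop $(v,v)$ with $d=0$ and $s=1$. Every option then has $2s^2$ leaves and sum $hs$.

The tree consists of a downward path, the *spine*, with one subtree attached at each spine node. Pins are attached on the right, and everything else on the left. From the root downward, attach

1. an end leaf and a pin;
2. for $t=1,\dots,L$: the leaves of a spacer, $L+1$ pins, and the components of zone $t$, which together form *stretch $t$*, followed by one further pin;
3. the leaves of a last spacer and an end leaf.

The spine terminates in a subtree, the *ballast*, which brings the number of leaves to $n$. It has at least $n/2$ leaves. They have equal values with sum $-M$, where $M\in[2\theta\ell,n^{1/3}]$ is chosen below. From left to right, the leaves read
$$\text{end, spacer, zone }1,\ \dots,\ \text{spacer, zone }L,\ \text{spacer, end, ballast, pins}.$$

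**The final data.** Put $\omega=X^{-6}$. In Step 5 we specify numbers $\xi_f=O(X^{-5})$, with $\xi=0$ for loops. Working outward, alter one zero in each block so that $C_f$ has sum
$$hs_f(1-\varepsilon d_f+\xi_f).\tag*{[4]}$$
Each alteration is $O(\varepsilon H)$, and there are at most $H^2$ of them.

Then replace every observation by a multiple of a common power of two, with error at most $X^{-17}$. This needs $O(\log X)$ digits. The final data differ from the base data by $O(H^3/n)=o(h)$ in $\ell^1$ norm.

**Step 1: the tests.** A region containing a whole pin must have a value $c$ with $|c|\le2\rho$. Conversely, each single leaf of a pin accepts every $|c|\le\rho/2$.

For $|c|\le2\rho$, the left side of Eq. 1 differs by $o(h)$ from the modulus of the base sum. Consider an interval $I$ to the left of the ballast that meets at most one spacer. Let its *mass* be the base sum of its leaves outside the spacer.

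(i) *If $I$ contains a whole spacer and has mass at least $1$, it rejects all $|c|\le2\rho$.* Its base sum is at least $\tau(\ell)+h/2$, whereas
$$\tau(|I|)\le\tau(\ell)\,(1+4H^2/\ell)=\tau(\ell)+o(h).$$

(ii) *If $I$ has mass at most $1-h$, its base sum lies in $[0,\tau(|I|)-h/2]$.* This is clear if $I$ has no spacer leaves. If it has $x\ge1$ of them, the claim follows from concavity:
$$\tau(x)-\theta x\ge\min\{\tau(1)-\theta,\ \tau(\ell)-\theta\ell\}=1-h/2.$$

**Step 2: each stretch needs an active node.** Let $V_t$ consist of the spine nodes of stretch $t$ other than the highest one, and of all nodes in the subtrees attached on its left. The sets $V_t$ are disjoint.

Suppose that a feasible fit has at most $L$ active nodes, and none in $V_t$. Then the spacer and the zone of stretch $t$ lie in one region. Some pin of the stretch contains no active node, and so lies in the same region. Its value therefore satisfies $|c|\le2\rho$, which contradicts (i).

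Thus $\hat k\ge L$. A feasible fit with $L$ active nodes has exactly one in each $V_t$, and no others.

**Step 3: selections.** A *selection* activates the root of one option $(u_t,v_t)$ in each zone. Put $v_0=1$ and $u_{L+1}=H$. Call the selection *admissible* if $u_{t+1}\le v_t$ for $0\le t\le L$, and *tight* if equality always holds. By b), tight selections correspond to paths. An admissible selection satisfies
$$\sum_td_t\ge H-1,\quad\text{with equality exactly when it is tight.}\tag*{[5]}$$

Number the gaps of the root region by $t=0,\dots,L$. The part of gap $t$ to the left of the ballast contains one whole spacer and has mass $h(H-v_t+u_{t+1}-1)$. By (i), a feasible selection is admissible.

Conversely, we show that an admissible selection is feasible when each option receives its sample mean and the root region receives any $|c|\le\rho/2$.

Within an option, the base data are nonnegative and sum to at most one. The left side of Eq. 1 is therefore at most $1+o(1)<\tau(1)$. In the root region, intervals to the left of the ballast are covered by (ii), and single pin leaves by Step 1. Longer intervals of pin leaves have base sum of modulus at most $\tau(1)\le\tau(2)-1$.

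It remains to consider an interval $I$ of the last gap that meets the ballast. Its pin leaves have base sum $0$ or $\tau(1)-\rho$. Hence its base sum is at least $-2M|I|/n\ge-\sqrt{|I|}$. If $I$ contains no pin leaves, (ii) gives the upper bound $\tau(|I|)-h/2$. If it contains pin leaves, then its other leaves have nonpositive sum, because $M\ge\theta\ell+1$. Its base sum is then at most $\tau(1)\le\tau(2)-1$.

All these margins are at least $h/2$. Since a tight selection exists, $\hat k=L$.

**Step 4: an estimate is a tight selection.** Define the *gain* of a fit as $\sum_iY_i^2$ minus its loss. A region with $p$ leaves, sum $S$ and value $c$ contributes $2cS-pc^2$. This is at most its *score* $S^2/p$, with equality at the sample mean.

Consider a feasible fit with $L$ active nodes. The root region contains the first pin. The region of an active spine node contains the pin that follows its stretch. These regions have $|c|\le2\rho$, so together they contribute at most $4\rho\sum_i|Y_i|\le n^{-2}$.

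Every other region is a whole clade within a zone, or a single spacer leaf. In the base data, an option has score $g$. A spacer leaf, a leaf of a mark, and a clade of zeros have score at most $g/2$. Each remaining clade arises during the construction of some $C_f$. It has $j<s_f$ marks and score
$$\frac{g\,j^2}{s_f^2-s_f+j}\le g\Big(1-\frac1{s_f}\Big)\le g(1-h).$$
Passing to the final data changes each score by $O(H^3/n)$.

A fit that is not a selection thus has gain at most $Lg-gh+O(H^4/n)$. A tight selection, with root value zero, has gain $Lg-O(H^4/n)$. Since $H^4/n=o(gh)$, every estimate is an admissible selection.

By Eq. 4, the scores of the options in a selection sum to
$$g\Big(L-2\varepsilon\sum_td_t\Big)+o(g\varepsilon).$$
The root region contributes at most $n^{-2}=o(g\varepsilon)$. Eq. 5 now shows that every estimate is tight.

**Step 5: comparing paths.** We first ignore the rounding. By Eq. 5 and c), both $\sum_td_t$ and $\sum_td_t^2$ are the same for all tight selections. Hence so are
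$$n_0=n-2\sum_ts_t^2,\qquad S_0=h\sum_ts_t(1-\varepsilon d_t),\qquad G_0=g\sum_t(1-\varepsilon d_t)^2.$$
Here $n_0\ge n/2$ is the number of leaves in the root region, and $0\le S_0\le L$.

Choose $M$ so that all observations sum to $S_0$. Then
$$M=(L+1)\theta\ell+2(1-h)+L-S_0+o(1),$$
which lies in $[2\theta\ell,n^{1/3}]$ as required.

The root region of a tight selection now has sum $-h\sum_ts_t\xi_t$. Its mean has modulus less than $\rho/2$, and is therefore feasible. The best gain of the selection is
$$G_0+g\sum_t\big(2(1-\varepsilon d_t)\xi_t+\xi_t^2\big)+\frac{2g}{n_0}\Big(\sum_ts_t\xi_t\Big)^2.\tag*{[6]}$$

For each edge $e$ of $G$, use d) to choose two of its new edges $f,f'$, of lengths $d\ne d'$. Define
$$\alpha=\frac{a_e(1-\varepsilon d')}{(1+\varepsilon)(d-d')},\qquad\alpha'=-\frac{a_e(1-\varepsilon d)}{(1+\varepsilon)(d-d')},\qquad\beta=-\frac{\alpha^2+\alpha'^2+2b_e/n_0}{2(1-\varepsilon d)}.$$
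Set $\xi_f=\omega\alpha+\omega^2\beta$ and $\xi_{f'}=\omega\alpha'$, and let all other $\xi$ be zero. We have $|\alpha|,|\alpha'|\le X$ and $|\beta|\le2X^2$, so that $\xi=O(X^{-5})$. Direct calculation gives
$$s_f\alpha+s_{f'}\alpha'=a_e,\qquad(1-\varepsilon d)\alpha+(1-\varepsilon d')\alpha'=0.$$

A path $P$ uses either both of $f,f'$ or neither. Consequently,
$$\sum_ts_t\xi_t=\omega\,a(P)+O(H^2X^2\omega^2),$$
$$\sum_t\big(2(1-\varepsilon d_t)\xi_t+\xi_t^2\big)=-\frac{2\omega^2}{n_0}\,b(P)+O(HX^3\omega^3).$$
As $|a(P)|\le HX$ and $n_0\le X$, Eq. 6 becomes
$$G_0-\frac{2g\omega^2}{n_0}\Big(b(P)-a(P)^2+O(H^3X^4\omega)\Big).\tag*{[7]}$$

The error $H^3X^4\omega$ is $o(1)$. Rounding changes the gain by $O(HX^{-16})=o(g\omega^2/n_0)$, and keeps the root mean below $\rho/2$ in modulus. Since $b(P)-a(P)^2$ is an integer, a path of maximal gain minimizes it.

Every test comparison used above has a margin of at least a constant times $\rho$. Changing the thresholds by $n^{-5}$ therefore has no effect. □

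In these estimates all active nodes are inner nodes. Each option is adjacent only to the root region, and its mean is at least $h^2/4>\rho$, so adjacent regions have different values. Lemma 4 thus also holds under the alternative conventions of Section 1A.

**F. Proof of Theorem 3.** Abbreviate $\psi_\nu=\psi(2^\nu,\kappa(2^\nu))$. The assumptions on $\kappa$ give $\psi_\nu\to\infty$. For large $\nu$, they also give $\psi_\nu\le\nu$ and $\psi_\nu\le\psi_{\nu-1}+1$.

When Lemma 3 is applied to the graph of Lemma 2, it yields
$$20\log H\le C(m+N/m)$$
for an absolute integer constant $C\ge1$.

Given a formula with $N$ variables, where $N$ is large, let $\nu$ be the least integer with $\nu\psi_\nu\ge16C^2N$. By minimality,
$$\nu\psi_\nu\le4(\nu-1)\psi_{\nu-1}\le64C^2N.\tag*{[8]}$$
In particular, $\nu=o(N)$. Set $n=2^\nu$ and $m=\lfloor\psi_\nu/(4C)\rfloor$. Then $m\ge\psi_\nu/(8C)$, so that
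$$C(m+N/m)\le\nu/4+\nu/2<\nu.$$

Construct the graph of Lemma 2, and delete all vertices that lie on no path. If there is no path, the formula is unsatisfiable. Otherwise apply Lemma 3. The last inequality gives $n\ge H^{20}$, so Lemma 4 applies.

Since $m\le\psi_\nu/4$, the resulting instance has
$$\hat k=L=O(m^33^m\nu)=o(2^{\psi_\nu}\nu)=o(\kappa(n)).$$
Its observations have $O(\nu+m^2+N)=O(\nu\psi_\nu)$ digits. The construction takes time $n^{O(1)}=2^{o(N)}$.

The active nodes of any estimate give a path minimizing $b(P)-a(P)^2$. By Lemma 2, this minimum is zero exactly when the formula is satisfiable. By Eq. 8, an algorithm with run time $O(n^{\delta\psi_\nu})$ would therefore decide satisfiability in time
$$2^{o(N)}+O\big(2^{64C^2\delta N}\big).$$
For $\delta<\sigma/(64C^2)$, this contradicts ETH. □

## References

1. M Behr, MA Ansari, A Munk, C Holmes, Testing for dependence on tree structures. *Proc. Natl. Acad. Sci. U.S.A.* **117**, 9787–9792 (2020), with Supplementary Information.
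2. K Frick, A Munk, H Sieling, Multiscale change point inference. *J. R. Stat. Soc. Ser. B* **76**, 495–580 (2014).
3. L Li, S Han, Nonlinear optimization over trees with binary coupling decisions. *Optimization Online* preprint (2026).
4. R Impagliazzo, R Paturi, On the complexity of k-SAT. *J. Comput. Syst. Sci.* **62**, 367–375 (2001).
5. G Rigaill, A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. *J. Soc. Fr. Stat.* **156**(4) (2015).
6. D Gusfield, *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley (1980).
7. E Nikolova, JA Kelner, M Brand, M Mitzenmacher, Stochastic shortest paths via quasi-convex maximization. *Proc. ESA* (2006).
8. S Guillemot, D Marx, Finding small patterns in permutations in linear time. *Proc. SODA* (2014).
9. É Bonnet, C Geniet, EJ Kim, S Thomassé, R Watrigant, Twin-width II: small classes. *Proc. SODA* (2021).
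10. É Bonnet, C Geniet, EJ Kim, S Thomassé, R Watrigant, Twin-width III: max independent set, min dominating set, and coloring. *Proc. ICALP* (2021).
11. PJ Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan (1983).
12. K Mulmuley, P Shah, A lower bound for the shortest path problem. *J. Comput. Syst. Sci.* **63**, 253–267 (2001).
13. K Gajjar, J Radhakrishnan, Parametric shortest paths in planar graphs. *Proc. FOCS* (2019), arXiv:1811.05115.
14. M Ben-Or, R Cleve, Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* **21**, 54–58 (1992).
15. V Dujmović, DR Wood, Stacks, queues and tracks: layouts of graph subdivisions. *Discrete Math. Theor. Comput. Sci.* **7**, 155–202 (2005).
16. M Sharir, PK Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications* (Cambridge University Press, 1995).
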